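# On the Convergence of Adaptive Langevin Methods for Non-Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin samplers are often run with the coordinate-wise step sizes of RMSProp or Adam, and without the second-order correction that preserves the target. Such samplers can remain biased as the step size vanishes. It has been unclear whether optimizer-style adaptation can work without the correction, and how slow it would have to be. We answer both questions for smooth, non-log-concave targets. For any history-dependent diagonal step sizes in a fixed range, we show that adaptation costs only the total variation of the log step sizes, up to a logarithm. Consequently, Langevin versions of AMSGrad and AdaGrad converge in Fisher information at rate $\tilde O(d/\sqrt T)$, with one stochastic gradient per step and no correction. For RMSProp, and for periodically refreshed preconditioners, we determine the necessary memory length up to a logarithmic factor. We also give a coordinate-wise sampler that needs neither the smoothness constant nor the noise levels.

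## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling and Teh, 2011) samples from a density $\pi=e^{-f}$ on $\mathbb R^d$ by adding Gaussian noise to stochastic gradient steps. A single step size works poorly when coordinates have different scales. Li et al. (2016) therefore proposed preconditioned SGLD (pSGLD), which borrows the step sizes of RMSProp. As usually implemented, its update is
$$
x_{t+1}=x_t-H_tg_t+\sqrt{2H_t}\,\xi_t,\qquad H_t=\operatorname{diag}\Big(\frac{\alpha}{\epsilon+\sqrt{v_t}}\Big),
$$
where $g_t$ is a stochastic gradient, $\xi_t\sim N(0,I)$, and $v_t$ is a moving average of squared gradients with parameter $\beta_2$. A position-dependent preconditioner requires an extra drift involving second derivatives (Ma et al., 2015). This term is expensive and is normally dropped.

Rensmeyer and Niggemann (2024) showed that the omission matters. For fixed $\beta_2$ and $\alpha\to0$, pSGLD has the wrong stationary law even for a one-dimensional Gaussian. Their discussion leaves two questions.

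1. Can the adaptive step sizes of modern optimizers be used in a diffusion-based sampler without a corrective drift? They considered this unlikely.
2. If the step sizes are updated only occasionally, as in Wenzel et al. (2020), how much time must pass between updates?

Our starting point is an idea from optimization. Zhou et al. (2024) analyze AMSGrad by replacing the current preconditioner with a lagged one. The replacement errors add up to the total movement of the preconditioner. By monotonicity, this movement telescopes to $O(d)$, whatever the trajectory does.

Sampling presents a further obstacle. The potential is now a relative entropy, which is a function of the *law* of $x_t$. Even a lagged preconditioner is correlated with $x_t$ and can push that law away from $\pi$. We show that this correlation can also be charged to total movement, because a preconditioner that moves little has a short description at every fixed resolution.

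### 1.1 Our Contributions

Let $K_0$ be the initial relative entropy and $\bar\mu$ the law of the output. In this summary, smoothness, noise and range parameters are treated as constants.

- For arbitrary adapted step sizes $h_t\in\mathbb R^d$ of order $\alpha$, we prove
$$
\mathrm{FI}(\bar\mu)=O\Big(\frac{K_0+V\log(1/\alpha)}{\alpha T}+d\alpha\Big),\qquad V=\mathbb E\sum_{t=1}^T\|\log h_t-\log h_{t-1}\|_1 .
$$
The step sizes may depend on the current gradient, and momentum is allowed. No convexity, dissipativity or isoperimetry is assumed.

- For AMSGrad and AdaGrad, $V=O(d)$, which gives the rate $\tilde O((K_0+d)/\sqrt T)$. This answers the first question positively. To our knowledge, it is the first non-asymptotic guarantee of convergence to $\pi$ for these samplers.

- For RMSProp with memory $n=1/(1-\beta_2)$, and for updates every $n$ steps, the worst-case long-run error lies between
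$$
\Omega\Big(\frac{d}{\max\{1,n\alpha\}}\Big)\quad\text{and}\quad O\Big(\frac{d\log(1/\alpha)}{n\alpha}+d\alpha\Big).
$$
This answers the second question up to a logarithm.

- We bound the error of averages along a single run. We also give a sampler that learns the smoothness and each coordinate's noise level as it runs.

**Table 1.** Stochastic gradient evaluations needed to reach $\mathrm{FI}\le\varepsilon$ for smooth $f$ and $K_0=O(d)$. The noise assumptions differ across rows.

| | Step sizes | Evaluations | Noise |
|---|---|---|---|
| Balasubramanian et al. (2022) | fixed scalar | $O(d^3/\varepsilon^3)$ | variance $O(d)$ |
| Das et al. (2023) | fixed scalar | $O(d^{2.5}/\varepsilon^2)$ | norm-sub-Gaussian, with moment bounds |
| Rensmeyer and Niggemann (2024) | RMSProp, fixed $\beta_2$ | bias persists | none |
| Corollary 4.4 | AMSGrad, AdaGrad | $\tilde O(d^2/\varepsilon^2)$ | sub-Gaussian vector |
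| Corollary 4.5 | RMSProp, Adam, $\beta_2=1-1/T$ | $\tilde O(d^2/\varepsilon^2)$ | sub-Gaussian vector |

**Notation.** Operations on vectors are coordinate-wise. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_H^2=z^\top Hz$, and $\mathrm{Ent}$ for Shannon entropy. The relative Fisher information is $\mathrm{FI}(\mu)=\sum_i\mathrm{FI}_i(\mu)$, where
$$
\mathrm{FI}_i(\mu)=\int\Big(\partial_i\log\frac\mu\pi\Big)^2d\mu=\sup_{\phi\in C_c^\infty}\int\big(2\phi\,\partial_if-2\partial_i\phi-\phi^2\big)\,d\mu. \tag{1}
$$
The supremum defines $\mathrm{FI}_i$ for every $\mu$, and shows that it is convex and weakly lower semicontinuous. Constants $c,C>0$ depend only on the momentum parameter $\beta_1$ and may change between lines.

## 2 Related Work

**Non-log-concave sampling.** Balasubramanian et al. (2022) proposed Fisher information as the sampling analogue of the squared gradient norm. Using the interpolation of Vempala and Wibisono (2019), they proved the rate $O(L\sqrt{dK_0/T})$ for tuned Langevin Monte Carlo with exact gradients. Das et al. (2023) treated stochastic gradients by bounding the mean of the noise given the interpolated iterate, an idea we also use. Chewi and Wibisono (2026) obtain better complexity with the proximal sampler, which is a different algorithm.

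The closest adaptive result is by Sahin et al. (2026). They use a scalar step size, built from known problem constants, and average over elapsed diffusion time. A scalar step only changes the clock. Coordinate-wise steps have no common clock, so that argument does not cover them.

**Adaptive MCMC.** The principle that slow adaptation is harmless is classical (Roberts and Rosenthal, 2007). Laitinen and Vihola (2024) also sum the changes of the transition kernel. That theory uses exactly invariant kernels and uniform control of their mixing, and we have neither. Hird et al. (2026) give finite-time bounds for learning a preconditioner and then applying it.

**Adaptive optimization and information bounds.** AdaGrad is due to Duchi et al. (2011), and AMSGrad to Reddi et al. (2018). Our dependence on $\beta_2$ parallels that of Défossez et al. (2022) in optimization. Charging feedback to the information it uses is familiar from stochastic thermodynamics (Sagawa and Ueda, 2010). We also use the mutual information bound on bias of Russo and Zou (2016). Our use of many resolutions is in the spirit of Asadi et al. (2018).

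## 3 Algorithms

All the samplers we study have the following form.

> **Algorithm 1 (Adaptive Langevin).** Input: $x_1$, $T$, $\beta_1\in[0,1)$ and a step rule. For $t=1,\dots,T$:
>
> 1. Draw a stochastic gradient $g_t=\nabla f(x_t)+\zeta_t$.
> 2. Set $m_t=\sum_{j\le t}w_{t,j}g_j$, where $w_{t,j}=(1-\beta_1)\beta_1^{t-j}/(1-\beta_1^t)$.
> 3. Choose $h_t\in(0,\infty)^d$ and set $H_t=\operatorname{diag}(h_t)$.
> 4. Draw $\xi_t\sim N(0,I)$. Set $x_{t+1}=x_{t,1}$, where $x_{t,s}=x_t-sH_tm_t+\sqrt{2sH_t}\,\xi_t$.
>
> Output $x_{t,s}$ for an independent uniform $(t,s)\in\{1,\dots,T\}\times[0,1]$. Its law is $\bar\mu$.

Here $m_t$ is the usual bias-corrected momentum, and $m_t=g_t$ when $\beta_1=0$. Let $\mathcal F_t$ be the history before $g_t$ is drawn. Let $\mathcal F_t^+$ be the history before $\xi_t$ is drawn, so $\xi_t$ is independent of $\mathcal F_t^+$.

A step rule is **admissible** if $h_0$ is deterministic, $h_t$ is $\mathcal F_t^+$-measurable, and
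$$
0<\underline h_i\le h_{t,i}\le\bar h\qquad(0\le t\le T)
$$
for deterministic numbers $\underline h_i,\bar h$. We put
$$
\underline h=\min_i\underline h_i,\qquad \Delta_t=\log h_t-\log h_{t-1},\qquad V=\sum_{t=1}^T\mathbb E\|\Delta_t\|_1.
$$

The standard rules use an $\mathcal F_t^+$-measurable gradient statistic $a_t$ with $\|a_t\|_\infty\le G$. This can be $g_t$ when it is bounded. It can also be a bounded likelihood part of $g_t$, or a clipped copy of $g_t$. The drift itself is never clipped.

Let $v_0=\hat v_0=0$, $v_t=\beta_2v_{t-1}+(1-\beta_2)a_t^2$ and $h_t=\alpha/(\epsilon+\sqrt{\hat v_t})$. The rules are:

- **AMSGrad:** $\hat v_t=\max(\hat v_{t-1},v_t)$.
- **AdaGrad:** $\hat v_t=\hat v_{t-1}+a_t^2/T$. The factor $1/T$ only rescales $\alpha$ and $\epsilon$.
- **RMSProp** ($\beta_1=0$) **and Adam:** $\hat v_t=v_t$.
- **Periodic:** $\hat v_t$ is reset to any adapted value in $[0,G^2]^d$ at $t=1,n+1,2n+1,\dots$, and is otherwise unchanged.

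All four are admissible, with $\bar h=\alpha/\epsilon$ and $\underline h=\bar h/\rho$, where $\rho=1+G/\epsilon$.

## 4 Convergence Results in Fisher Information

**Assumption 4.1 (Smoothness and initialization).** The target $\pi=e^{-f}$ is a probability density and $\nabla f$ is $L$-Lipschitz. Also $\mathbb E\|x_1\|^2<\infty$ and $K_0=\mathrm{KL}(\mathrm{law}(x_1)\|\pi)<\infty$.

**Assumption 4.2 (Sub-Gaussian noise).** For all $z\in\mathbb R^d$, $\mathbb E[e^{\langle z,\zeta_t\rangle}\mid\mathcal F_t]\le e^{\sigma^2\|z\|^2/2}$.

The noise law may depend on the position in any way, including discontinuously.

**Theorem 4.3 (Any admissible rule).** Under Assumptions 4.1 and 4.2, suppose $\gamma:=\bar h(L+\sigma^2)\le c$. Then
$$
\sum_{i=1}^d\underline h_i\,\mathrm{FI}_i(\bar\mu)\le C\Big(\frac{K_0+V\log(1/\gamma)}{T}+d\gamma^2\Big).
$$

Adaptation thus acts like an increase of $V\log(1/\gamma)$ in the initial relative entropy.

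**Corollary 4.4 (AMSGrad and AdaGrad).** Under the same assumptions, let $T\ge C$ and choose $\alpha$ so that $\gamma=T^{-1/2}$. For any $\beta_2\in[0,1)$,
$$
\mathrm{FI}(\bar\mu)\le C\rho\,(L+\sigma^2)\,\frac{K_0+d+d\log\rho\,\log T}{\sqrt T}.
$$

In the usual regime $K_0\asymp d$, this has the same dependence on $d$ and $T$ as the bound for tuned Langevin Monte Carlo, up to a logarithm.

**Corollary 4.5 (RMSProp, Adam and periodic updates).** Under the conditions of Theorem 4.3, let $n=1/(1-\beta_2)$ with $\beta_2\in[1/2,1)$, or let $n$ be the period. Then
$$
\mathrm{FI}(\bar\mu)\le C\rho\,(L+\sigma^2)\Big(\frac{K_0}{\gamma T}+\frac{d\log(e\rho)\log(1/\gamma)}{\gamma\min\{n,T\}}+d\gamma\Big).
$$

The middle term cannot be avoided by any moving average with memory $n$.

**Theorem 4.6 (Lower bound).** Let $\beta_1=0$, $\epsilon=1$, $\alpha\le c$ and $\hat v_t=\sum_{j\le t}p_{t,j}a_j^2$. Suppose the deterministic weights $p_{t,j}\ge0$ satisfy
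$$
\sum_jp_{t,j}\le1,\qquad \lim_{t\to\infty}\sum_jp_{t,j}=1,\qquad \sum_jp_{t,j}(t-j)\le n.
$$
For every $d$, there is an instance with a Gaussian target, $L=1$, $\sigma^2=G^2=2$ and $K_0=0$ for which
$$
\liminf_{T\to\infty}\mathrm{FI}(\bar\mu)\ge\frac{c\,d}{\max\{1,n\alpha\}}.
$$

**Remark 4.7.** Theorem 4.6 covers RMSProp and the periodic rule that resets $\hat v_t$ to $a_t^2$. As $\alpha\to0$, their worst-case long-run error vanishes if $n\alpha/\log(1/\alpha)\to\infty$, and only if $n\alpha\to\infty$. For $1/\alpha\le n\le1/\alpha^2$, the two bounds agree up to $\log(1/\alpha)$. The doubts of Rensmeyer and Niggemann are therefore justified for short memories, which follow the current position. Long memories, or a running maximum, need no correction.

In practice one averages along a single trajectory. This can be controlled when $\pi$ satisfies a Poincaré inequality, $\mathrm{Var}_\pi(\psi)\le C_P\int\|\nabla\psi\|^2d\pi$.

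**Theorem 4.8 (A single run).** Assume this inequality and the conditions of Theorem 4.3. Let $\phi:\mathbb R^d\to[0,1]$ be measurable, and let $s_1,\dots,s_T$ be independent uniform variables on $[0,1]$. For every $Q\in[1,T]$,
$$
\mathbb E\Big(\frac1T\sum_{t=1}^T\phi(x_{t,s_t})-\int\phi\,d\pi\Big)^2\le\frac CQ+\frac{C\,C_P}{\underline h}\Big(\frac{K_0+(V+Q)\log(1/\gamma)}{T}+d\gamma^2\Big).
$$

In the setting of Corollary 4.4, the choice $Q=T^{1/4}$ makes the right side tend to zero.

## 5 Convergence Results without Tuning

The step sizes above are chosen using $L$ and $\sigma$. A running maximum can learn the relevant scales instead.

**Assumption 5.1.** We have $g_t=g(x_t,\omega_t)$ for i.i.d. samples $\omega_t$, with $\mathbb Eg(x,\omega)=\nabla f(x)$. Each $g(\cdot,\omega)$ is $L$-Lipschitz, and $|g_i(x,\omega)-g_i(x,\omega')|\le R_i$ for all $x,\omega,\omega'$.

> **Algorithm 2.** Run Algorithm 1 with $\beta_1=0$, $\alpha=T^{-1/2}$, $\lambda_0=\epsilon\mathbf 1$, $h_t=\alpha/\lambda_{t-1}$ and $h_0=h_1$. After step $t$, draw a fresh sample $\omega_t'$ and a uniform $s_t\in[0,1]$, and set
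> $$\hat L_t=\frac{\|g(x_{t,s_t},\omega_t')-g(x_t,\omega_t')\|}{\|x_{t,s_t}-x_t\|},\qquad \lambda_t=\max\Big(\lambda_{t-1},\ \hat L_t\mathbf 1,\ \sqrt d\,\big(g_t-g(x_t,\omega_t')\big)^2\Big).$$

This takes three gradient evaluations per step. The ratio $\hat L_t$ is a curvature estimate of the kind used by Malitsky and Mishchenko (2020).

**Theorem 5.2.** Under Assumptions 4.1 and 5.1, put $\Lambda_i=\max\{\epsilon,L,\sqrt dR_i^2\}$ and $\rho=\max_i\Lambda_i/\epsilon$. If $T\ge C\rho^2$, Algorithm 2 satisfies
$$
\sum_{i=1}^d\frac{\mathrm{FI}_i(\bar\mu)}{\Lambda_i}\le C\Big(\frac{K_0+d+d\log\rho\,\log T}{\sqrt T}+\frac{d\rho^3}{T}\Big).
$$

**Remark 5.3.** For $\epsilon\le L$, the initial guess enters the leading term only through a logarithm. The same is true of the effect of one coordinate's noise on the bound for another coordinate. With exact gradients and $K_0\asymp d$, the leading term gives the tuned rate $\tilde O(Ld/\sqrt T)$ without knowledge of $L$.

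## 6 Proof Sketch of the Main Results

We state four lemmas and explain how they combine. Complete proofs are in the appendices. Throughout this section, Assumption 4.1 holds, the rule is admissible, and $\mathbb E\|\zeta_t\|^2<\infty$. By induction, all iterates then have finite second moments.

Fix $\ell\ge1$ and put
$$
A=\ell V+dTe^{-\ell},\qquad \delta_k=2^{-k}/100\quad(k\ge0).
$$
The first lemma turns total movement into description length.

**Lemma 6.1.** There are finite-valued, $\mathcal F_t^+$-measurable messages $N_t^k$ with the following properties. The record $Z_t^k=(N_1^k,\dots,N_t^k)$ determines $Z_t^j$ for $j\le k$. It also determines a vector $h_t^{(k)}$, and
$$
\|\log h_t-\log h_t^{(k)}\|_\infty\le\delta_k,\qquad \sum_{t=1}^T\mathrm{Ent}(N_t^k)\le C2^kA.
$$

We regularize the interpolation to keep all scores finite. For $0<\eta\le\underline h/100$, let
$$
\Sigma_{t,s}=(1-s)\eta I+sH_t,\qquad y_{t,s}=x_t-sH_tm_t+\sqrt{2\Sigma_{t,s}}\,\xi_t.
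$$
Then $y_{t,1}=x_{t+1}$. As $\eta\to0$, $y_{t,s}\to x_{t,s}$ in $L^2$, uniformly in $s$. Define
$$
U_{t,s}=\nabla f(y_{t,s})-(2\Sigma_{t,s})^{-1/2}\xi_t,\qquad u^k_{t,s}=\mathbb E[U_{t,s}\mid y_{t,s},Z_t^k].
$$
The density $p$ of $y_{t,s}$ given $Z_t^k$ is a Gaussian mixture. Differentiating it gives $u^k_{t,s}=\nabla\log(p/\pi)(y_{t,s})$.

For processes indexed by $(t,s)$, write
$$
\langle a,b\rangle_*=\sum_{t=1}^T\int_0^1\mathbb E\langle a_{t,s},H_tb_{t,s}\rangle\,ds,\qquad \|a\|_*^2=\langle a,a\rangle_*.
$$
The quantity we bound is
$$
M=\sup_{k\ge0}2^{-k/2}\|u^k\|_*.
$$
It is finite by Jensen's inequality, since $\Sigma_{t,s}\succeq\eta I$. Below, $o(1)$ refers to $\eta\to0$ with everything else fixed.

**Lemma 6.2 (Descent).** Let $\mathcal E=\sup_k2^{-k}\langle u^k,\nabla f(y)-m\rangle_*$. Then
$$
0.8M^2\le K_0+CA+\mathcal E+o(1).
$$

Split the drift error as $\nabla f(y)-m=D-\bar\zeta$, where
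$$
D_{t,s}=\sum_{j\le t}w_{t,j}\big(\nabla f(y_{t,s})-\nabla f(x_j)\big),\qquad \bar\zeta_t=\sum_{j\le t}w_{t,j}\zeta_j.
$$

**Lemma 6.3 (Discretization).** Let $\gamma\le c$ be any number with $\bar hL\le\gamma$ and $\bar h\,\mathbb E\|\zeta_t\|^2\le d\gamma$ for all $t$. Then
$$
\|m\|_*^2\le C(M^2+dT\gamma),\qquad \|D\|_*^2\le C\gamma^2(M^2+dT).
$$

**Lemma 6.4 (Noise).** Under Assumption 4.2,
$$
|\langle u^k,\bar\zeta\rangle_*|\le C\|u^k\|_*\sqrt{\bar h\sigma^2\big(2^kA+\|m\|_*^2\big)}.
$$

*Proof sketch of Theorem 4.3.* We track the relative entropy of the iterate given the record $Z_t^k$. Updating the record raises this potential by at most $C2^kA$ in total.

The part of the preconditioner known from the record dissipates the potential. The unknown part is a sum of refinements at levels $j>k$. Refinement $j$ has relative size $O(\delta_j)$ and interacts only with $u^j$, whose norm is at most $2^{j/2}M$. Since $\sum_j\delta_j2^{j/2}$ is small, the refinements can be absorbed. This is Lemma 6.2.

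Lemmas 6.3 and 6.4 then bound $\mathcal E$. Finally, $\|u^0\|_*\le M$ controls the Fisher information of the output.

## 7 Conclusion

Uncorrected adaptive Langevin methods converge when the total movement of their step sizes is small compared with the elapsed diffusion time. AMSGrad and AdaGrad meet this condition automatically. RMSProp meets it when its memory is much longer than the inverse step size, and this requirement is sharp up to a logarithm.

Our analysis requires diagonal preconditioners in a deterministic range, and it concerns averaged laws and trajectory averages. Full-matrix preconditioners, unbounded accumulators and last iterates are not covered.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 4.3

Take $\ell=2\log(1/\gamma)$, so that $A=2V\log(1/\gamma)+dT\gamma^2$. Assumption 4.2 gives $\mathbb E\|\zeta_t\|^2\le d\sigma^2$, so Lemma 6.3 applies. Combining it with Lemma 6.4 and $dT\gamma^2\le A$,
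$$
\mathcal E\le M\|D\|_*+CM\sqrt{\gamma(A+\|m\|_*^2)}\le C\sqrt\gamma\,M^2+CM\sqrt A.
$$
For $\gamma\le c$, Lemma 6.2 and Young's inequality give $M^2\le C(K_0+A)+o(1)$.

It remains to remove $\eta$. Since $H_t\succeq\operatorname{diag}(\underline h_i)$,
$$
\sum_t\int_0^1\mathbb E\sum_i\underline h_i\,\mathrm{FI}_i\big(\mathrm{law}(y_{t,s}\mid Z_t^0)\big)\,ds\le\|u^0\|_*^2\le M^2.
$$
The finite-valued record $Z_t^0$ does not depend on $\eta$. Convexity, lower semicontinuity and Fatou's lemma therefore give
$$
\sum_i\underline h_i\mathrm{FI}_i(\bar\mu)\le\mathcal I:=\frac1T\sum_t\int_0^1\mathbb E\sum_i\underline h_i\,\mathrm{FI}_i\big(\mathrm{law}(x_{t,s}\mid Z_t^0)\big)\,ds\le\liminf_{\eta\to0}\frac{M^2}{T}. \tag{2}
$$
This proves the theorem, and the same bound for $\mathcal I$. ∎

### A.2 Proofs of Corollaries 4.4 and 4.5

For AMSGrad and AdaGrad, each $\log h_{t,i}$ is nonincreasing and lies in an interval of length $\log\rho$. Hence $V\le d\log\rho$.

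For RMSProp and Adam, $v_t\ge\beta_2v_{t-1}$. So $\log h_{t,i}$ rises by at most $\frac12\log(1/\beta_2)\le1/n$ per step. Total variation equals twice the total rise plus the net fall. Thus $V\le d(2T/n+\log\rho)$.

For the periodic rule, $V\le d\lceil T/n\rceil\log\rho$.

Substitute these bounds into Theorem 4.3 and use $1/\underline h=\rho(L+\sigma^2)/\gamma$. ∎

### A.3 Proof of Theorem 4.6

Put $\tau=\max\{1,n\alpha\}$ and $b=\alpha/\tau$, so that $b\le\alpha$ and $bn\le1$. Let $\theta\in(0,1/2]$ be a small absolute constant, fixed below, and assume $\alpha\le\theta^2$.

Take $x_1\sim\pi=N(0,\tau I)$ and $g_t=x_t/\tau+a_t$, where
$$
a_{t,i}=\varepsilon_{t,i}\sqrt{1-\theta\tanh(x_{t,i}/\sqrt\tau)}
$$
and the $\varepsilon_{t,i}$ are independent random signs. Here $x_t/\tau$ plays the role of the prior gradient, and $a_t$ that of a mean-zero likelihood gradient. The stated values of $L,\sigma,G,K_0$ are valid.

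Fix a coordinate and drop its index. Let $Y_t=x_t/\sqrt\tau$ and $P_t=1/(1+\sqrt{\hat v_t})\in[1/3,1]$. Since $a_t^2$ is a function of $x_t$, the variable $P_t$ is $\mathcal F_t$-measurable. The update reads
$$
Y_{t+1}=(1-bP_t)Y_t-\sqrt{\alpha b}\,P_ta_t+\sqrt{2bP_t}\,\xi_t.
$$
Hence $\mathbb EY_{t+1}^2\le(1-b/3)\mathbb EY_t^2+4b$, so $\mathbb EY_t^2\le12$. Taking means and summing,
$$
\frac1T\sum_{t=1}^T\mathbb E[P_tY_t]=\frac{\mathbb EY_1-\mathbb EY_{T+1}}{bT}\longrightarrow0. \tag{3}
$$
Let $W_t=\sum_jp_{t,j}\tanh Y_j$. For all large $t$, Taylor's formula gives, uniformly over outcomes,
$$
P_t=\tfrac12+\tfrac\theta8W_t+O(\theta^2). \tag{4}
$$

Compare $Y_t$ with the Gaussian chain $Y_1'=Y_1$, $Y'_{t+1}=(1-b/2)Y'_t+\sqrt b\,\xi_t$. This chain is centered, with variance in $[1,4/3]$. The difference $e_t=Y_t-Y_t'$ satisfies
$$
e_{t+1}=(1-b/2)e_t-b(P_t-\tfrac12)Y_t+\chi_t.
$$
Here $\chi_t$ is a martingale difference, and $\mathbb E\chi_t^2\le Cb\theta^2$ for large $t$. By convexity of the square, $\mathbb Ee_{t+1}^2\le(1-b/2)\mathbb Ee_t^2+Cb\theta^2$ for large $t$. Thus $\limsup_t\mathbb Ee_t^2\le C\theta^2$.

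For an absolute constant $c_1>0$ and all $j\le t$,
$$
\mathbb E[Y_t'\tanh Y_j']=(1-b/2)^{t-j}\,\mathbb E[Y_j'\tanh Y_j']\ge c_1\big(1-b(t-j)/2\big).
$$
The memory condition forces the weight of any fixed finite set of indices $j$ to vanish as $t\to\infty$. Since $\tanh$ is bounded and 1-Lipschitz, and $bn\le1$, we obtain
$$
\liminf_t\mathbb E[W_tY_t]\ge c_1/2-C\theta.
$$
Inserting (4) into (3) now gives
$$
\limsup_T\frac1T\sum_t\mathbb EY_t\le-\frac{c_1\theta}{8}+C\theta^2.
$$
Fix $\theta$ so that the right side is a negative absolute constant.

By (3), interpolation changes this average by a term that tends to zero. Letting $\phi$ approach a constant in (1) gives
$$
\mathrm{FI}_i(\bar\mu)\ge\Big(\int\frac{x_i}{\tau}\,d\bar\mu\Big)^2.
$$
Hence $\liminf_T\mathrm{FI}_i(\bar\mu)\ge c/\tau$. Sum over $i$. ∎

### A.4 Proof of Theorem 4.8

Let $\phi_t=\phi(x_{t,s_t})-\int\phi\,d\pi$ and $S_t=T^{-1}\sum_{r\le t}\phi_r$, with $S_{-1}=S_0=0$. Then $|S_t|\le1$.

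For the analysis only, append a coordinate with target $N(0,1/L)$, exact gradients and an independent stationary start. Give it the step sizes
$$
h_{t,d+1}=\bar h\,e^{-Q(1+S_{t-1})}.
$$
The enlarged rule is admissible and has variation at most $V+Q$. The first $d$ coordinates are unchanged. The record $Z_t^0$ now determines a number $\hat S_t$ with $|\hat S_t-S_{t-1}|\le1/Q$.

For any law $\mu$ on $\mathbb R^d$ with finite Fisher information, Le Cam's inequality and the Poincaré inequality give
$$
\|\mu-\pi\|_{L^1}^2\le4\,\mathrm{Var}_\pi\big(\sqrt{\mu/\pi}\big)\le C_P\,\mathrm{FI}(\mu).
$$
By (1), marginalizing out the extra coordinate does not increase $\mathrm{FI}_i$ for $i\le d$. Let $\mathcal I$ be the quantity in (2) for the enlarged chain, and keep $\underline h=\min_{i\le d}\underline h_i$. Then
$$
\frac1T\sum_t\mathbb E\big(\mathbb E[\phi_t\mid Z_t^0]\big)^2\le B:=C_P\,\mathcal I/\underline h.
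$$

Let $W^2=\max_t\mathbb ES_t^2$. Expanding the square gives $S_t^2\le1/T+(2/T)\sum_{r\le t}S_{r-1}\phi_r$. Replace $S_{r-1}$ by $\hat S_r$, condition on $Z_r^0$ and apply Cauchy–Schwarz:
$$
W^2\le\frac1T+\frac2Q+2\Big(W+\frac1Q\Big)\sqrt B.
$$
Hence $W^2\le C(1/Q+B)$. The bound on $\mathcal I$ from A.1 finishes the proof. ∎

### A.5 Proof of Theorem 5.2

The sequence $\lambda_{t,i}$ is nondecreasing and lies in $[\epsilon,\Lambda_i]$. So the rule is admissible, with $\underline h_i=\alpha/\Lambda_i$, $\bar h=\alpha/\epsilon$ and $V\le d\log\rho$. Lemma 6.3 applies with $\gamma=\alpha\rho\le c$. Take $\ell=\log T$, so $A\le d+d\log\rho\log T$.

Any nondecreasing sequence $b_t\in[\epsilon,\rho\epsilon]$ satisfies
$$
\sum_{t=1}^T\Big(\frac{b_t^2}{b_{t-1}^2}-1\Big)\le\prod_{t=1}^T\frac{b_t^2}{b_{t-1}^2}\le\rho^2. \tag{5}
$$

**Bounding the discretization error.** Put $b_t=\min_i\lambda_{t,i}$ and $\kappa_t=\|h_t\|_\infty\hat L_t$. Then $\kappa_t\le\alpha b_t/b_{t-1}\le\gamma$. Jensen's inequality over $\omega_t'$ gives
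$$
\|D\|_*^2\le\sum_t\mathbb E\big[\kappa_t^2\big(2\|g_t\|_{H_t}^2+4\|\xi_t\|^2\big)\big]+o(1).
$$
We have $\mathbb E\max_t\|\xi_t\|^2\le(T\,\mathbb E\|\xi_1\|^4)^{1/2}\le2d\sqrt T$. With (5), this yields
$$
\sum_t\mathbb E\big[\kappa_t^2\|\xi_t\|^2\big]\le d+2d\rho^2/\sqrt T.
$$
Using Lemma 6.3 for the gradient term,
$$
\|D\|_*^2\le C\big(\gamma^2M^2+d+d\rho^3/\sqrt T\big)+o(1). \tag{6}
$$

**Bounding the noise.** Condition on $\mathcal F_t$. For this rule, $H=H_t$ and $Z_t^k$ are then fixed, so $u_{t,s}^k=\psi(y_{t,s})$ for a fixed function $\psi$.

Let $\zeta=\zeta_t$, and let $\zeta'=g(x_t,\omega_t')-\nabla f(x_t)$, which is an independent copy. Let $p_\zeta$ be the Gaussian density of $y_{t,s}$ given $\zeta$. Since the noise is centered,
$$
\mathbb E\langle\psi(y_{t,s}),H\zeta\rangle=\frac12\,\mathbb E\int\langle\psi,H(\zeta-\zeta')\rangle\,(p_\zeta-p_{\zeta'}).
$$
The two Gaussians share the covariance $2\Sigma_{t,s}\succeq2sH$, and their means differ by $sH(\zeta-\zeta')$. Therefore
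$$
\int(\sqrt{p_\zeta}-\sqrt{p_{\zeta'}})^2\le\|\zeta-\zeta'\|_H^2/8.
$$
Factor $p_\zeta-p_{\zeta'}$ as a difference of squares. Cauchy–Schwarz then gives
$$
|\mathbb E\langle\psi(y_{t,s}),H\zeta\rangle|\le\big(\mathbb E\|\psi(y_{t,s})\|_H^2\big)^{1/2}\big(\mathbb E\|\zeta-\zeta'\|_H^4\big)^{1/2}.
$$
By the definition of $\lambda_t$,
$$
\|\zeta-\zeta'\|_H^4\le d\sum_ih_{t,i}^2(\zeta_i-\zeta_i')^4\le\alpha^2\sum_i\frac{\lambda_{t,i}^2}{\lambda_{t-1,i}^2}.
$$
By (5), the sum over $t$ is at most $\alpha^2d(T+\rho^2)\le2d$. Hence $|\langle u^k,\zeta\rangle_*|\le\sqrt{2d}\,\|u^k\|_*$.

Thus $\mathcal E\le M(\|D\|_*+\sqrt{2d})$. Lemma 6.2 and (6) give
$$
M^2\le C\big(K_0+d+d\log\rho\log T+d\rho^3/\sqrt T\big)+o(1).
$$
Apply (2), whose derivation used only the standing assumptions of Section 6. ∎

## Appendix B: Proofs of the Technical Lemmas

The momentum weights satisfy $\sum_jw_{t,j}=1$ and $w_{t,j}\le\beta_1^{t-j}$. Each index lies in at most $n$ intervals of length $n$. So for any numbers $c_r\ge0$,
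$$
\sum_{t=1}^T\sum_{j\le t}w_{t,j}(t-j+1)\sum_{r=j}^tc_r\le\Big(\sum_{n\ge1}n^2\beta_1^{n-1}\Big)\sum_{r=1}^Tc_r\le C\sum_{r=1}^Tc_r. \tag{7}
$$

### B.1 Proof of Lemma 6.1

Set $q_0^k=\log h_0$. Let $n_t^k\in\mathbb Z^d$ be $(\log h_t-q_{t-1}^k)/\delta_k$, rounded toward zero. Define
$$
q_t^k=q_{t-1}^k+\delta_kn_t^k,\qquad h_t^{(k)}=e^{q_t^k},\qquad N_t^k=(n_t^0,\dots,n_t^k).
$$
These take finitely many values, because $\log h_t$ is bounded.

The residual $r_t=\log h_t-q_t^k$ satisfies $|r_{t,i}|<\delta_k$. Because we round toward zero,
$$
\delta_k|n_{t,i}^k|+|r_{t,i}|=|r_{t-1,i}+\Delta_{t,i}|\le|r_{t-1,i}|+|\Delta_{t,i}|.
$$
Telescoping gives $\sum_t\mathbb E\|n_t^k\|_1\le V/\delta_k$.

For an integer-valued variable $n$, Gibbs' inequality gives
$$
\mathrm{Ent}(n)\le\ell\,\mathbb E|n|+\log\sum_{j\in\mathbb Z}e^{-\ell|j|}\le\ell\,\mathbb E|n|+4e^{-\ell}.
$$
By subadditivity of entropy,
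$$
\sum_t\mathrm{Ent}(N_t^k)\le\sum_{j\le k}\big(\ell V/\delta_j+4dTe^{-\ell}\big)\le C2^kA.\qquad∎
$$

### B.2 Proof of Lemma 6.2

We use the chain rule for relative entropy (Ambrosio et al., 2008, Sections 10.1.2 and 10.4), in the following form. Let $\nabla f$ be Lipschitz. Suppose densities $p_s$, $s\in[0,1]$, have finite second moments and finite relative entropy, and solve $\partial_sp_s+\nabla\cdot(p_sb_s)=0$. Suppose also that $\int_0^1\big(\int\|b_s\|^2p_s+\mathrm{FI}(p_s)\big)ds<\infty$. Then $s\mapsto\mathrm{KL}(p_s\|\pi)$ is absolutely continuous, with derivative $\int\langle\nabla\log(p_s/\pi),b_s\rangle p_s$ almost everywhere.

Fix $k$ and write $\Phi(x\mid Z)=\mathbb E\,\mathrm{KL}(\mathrm{law}(x\mid Z)\|\pi)$. Each iteration changes this potential in three stages.

**Updating the record.** With $I$ denoting mutual information,
$$
\Phi(x_t\mid Z_t^k)-\Phi(x_t\mid Z_{t-1}^k)=I(x_t;N_t^k\mid Z_{t-1}^k)\le\mathrm{Ent}(N_t^k).
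$$

**Initial smoothing.** Adding the independent noise $\sqrt{2\eta}\,\xi_t$ does not decrease differential entropy. It raises $\mathbb Ef$ by at most $Ld\eta$. Hence
$$
\Phi(y_{t,0}\mid Z_t^k)\le\Phi(x_t\mid Z_t^k)+Ld\eta.
$$

**Interpolating.** Put $B_t=H_t-\eta I$. Given $\mathcal F_t^+$, the Gaussian density $\varphi_s$ of $y_{t,s}$ solves the continuity equation with velocity $-H_tm_t-B_t\nabla\log\varphi_s$. At $y_{t,s}$, this velocity equals
$$
\nu_{t,s}=-B_tU_{t,s}+H_t\big(\nabla f(y_{t,s})-m_t\big)-\eta\nabla f(y_{t,s}).
$$
The law given $Z_t^k$ therefore has velocity $\mathbb E[\nu_{t,s}\mid y_{t,s},Z_t^k]$. The hypotheses of the chain rule hold, because $\Sigma_{t,s}\succeq\eta I$ and all second moments are finite. So
$$
\frac d{ds}\Phi(y_{t,s}\mid Z_t^k)=\mathbb E\langle u_{t,s}^k,\nu_{t,s}\rangle.
$$

Sum the three stages over $t$. The potential starts at $K_0$ and stays nonnegative, so
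$$
\sum_t\int_0^1\mathbb E\langle u^k,B_tU\rangle\,ds\le K_0+C2^kA+2^k\mathcal E+TLd\eta+\frac\eta{\underline h}\|u^k\|_*\|\nabla f(y)\|_*. \tag{8}
$$
The norm $\|\nabla f(y)\|_*$ is bounded uniformly in $\eta$. The last two terms are thus at most $0.01\|u^k\|_*^2+o(1)$, uniformly in $k$.

**Bounding the left side of (8).** Let $H_t^{(j)}=\operatorname{diag}(h_t^{(j)})$. We have the uniformly convergent expansion
$$
B_t=(H_t^{(k)}-\eta I)+\sum_{j>k}\big(H_t^{(j)}-H_t^{(j-1)}\big).
$$
Here $H_t^{(k)}-\eta I\succeq0.98H_t$, and $|H_t^{(j)}-H_t^{(j-1)}|\preceq4\delta_jH_t$.

In the first term, conditioning on $(y_{t,s},Z_t^k)$ replaces $U$ by $u^k$. In term $j$, both $u^k$ and the matrix are functions of $(y_{t,s},Z_t^j)$, so conditioning replaces $U$ by $u^j$. The left side of (8) is therefore at least
$$
0.98\|u^k\|_*^2-4\|u^k\|_*\sum_{j>k}\delta_j\|u^j\|_*.
$$
The subtracted term is at most $0.04M^2\sum_{j\ge1}2^{-j/2}\le0.1M^2$. Consequently,
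$$
0.9\|u^k\|_*^2\le K_0+C2^kA+2^k\mathcal E+0.1M^2+o(1).
$$
Divide by $2^k$ and take the supremum over $k$. Since $M<\infty$, we may subtract $0.1M^2$ from both sides. ∎

### B.3 Proof of Lemma 6.3

We first prove a weighted form of a gradient moment bound of Chewi et al. (2022). Let $F=\partial_if(y_{t,s})$ and $\kappa=h_{t,i}^{(0)}$. Integrate by parts in $\xi_{t,i}$, given $\mathcal F_t^+$. Since $\partial_if$ is $L$-Lipschitz,
$$
\mathbb E[\kappa F^2]\le\mathbb E[\kappa FU_i]+L\,\mathbb E\kappa=\mathbb E[\kappa Fu_i^0]+L\,\mathbb E\kappa.
$$
Young's inequality gives $\mathbb E[\kappa F^2]\le\mathbb E[\kappa(u_i^0)^2]+2L\,\mathbb E\kappa$. Since $\kappa$ is within a factor $e^{\delta_0}$ of $h_{t,i}$,
$$
\|\nabla f(y)\|_*^2\le C(M^2+dT\gamma).
$$

Next, $\mathbb E\|y_{r,s}-x_r\|^2\le\bar h\big(\mathbb E\|m_r\|_{H_r}^2+2d\big)$ for all $r$ and $s$. Write $y_{t,s}-x_j$ as a sum of $t-j+1$ such increments. Smoothness, Jensen's inequality and (7) give
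$$
\|D\|_*^2\le C\gamma^2\big(\|m\|_*^2+dT\big).
$$

Finally, $\|\bar\zeta\|_*^2\le dT\gamma$ and $m=\nabla f(y)-D+\bar\zeta$. Hence
$$
\|m\|_*^2\le C(M^2+dT\gamma)+C\gamma^2\|m\|_*^2.
$$
For $\gamma\le c$ the last term can be absorbed, and both claims follow. ∎

### B.4 Proof of Lemma 6.4

Fix $k$, $s$ and $j\le t$. We lag the preconditioner back to time $j-1$, as far as the coarsest record allows.

For $j\le r\le t$, let $\tilde h_r$ be the coordinate-wise projection of $h_{j-1}$ onto $[e^{-\delta_0}h_r^{(0)},e^{\delta_0}h_r^{(0)}]$, and put $\tilde H_r=\operatorname{diag}(\tilde h_r)$. This box contains $h_r$, so
$$
e_{r,i}:=\big|\log(h_{r,i}/\tilde h_{r,i})\big|\le\min\Big\{2\delta_0,\ \sum_{r'=j}^t|\Delta_{r',i}|\Big\}. \tag{9}
$$
Consider the observations
$$
O=(N_j^k,\ x_{j+1},\ N_{j+1}^k,\ \dots,\ x_t,\ N_t^k,\ y_{t,s}),
$$
which reduce to $(N_t^k,y_{t,s})$ when $j=t$. Both $u^k=u^k_{t,s}$ and $\tilde H_t$ are determined by $\mathcal F_j$ and $O$. With $\hat\zeta=\mathbb E[\zeta_j\mid\mathcal F_j,O]$, it follows that
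$$
\mathbb E\langle u^k,H_t\zeta_j\rangle=\mathbb E\langle u^k,\tilde H_t\hat\zeta\rangle+\mathbb E\langle u^k,(H_t-\tilde H_t)\zeta_j\rangle.
$$
By (9) and Cauchy–Schwarz,
$$
|\mathbb E\langle u^k,H_t\zeta_j\rangle|^2\le C\bar h\;\mathbb E\|u^k\|_{H_t}^2\,\Big(\underbrace{\mathbb E\|\hat\zeta\|^2}_{I_1}+\underbrace{\mathbb E\textstyle\sum_ie_{t,i}^2\zeta_{j,i}^2}_{I_2}\Big). \tag{10}
$$

**Bounding $I_1$.** The Donsker–Varadhan inequality and Assumption 4.2 give, for every $z$,
$$
\langle z,\hat\zeta\rangle\le\mathrm{KL}\big(\mathrm{law}(\zeta_j\mid\mathcal F_j,O)\,\|\,\mathrm{law}(\zeta_j\mid\mathcal F_j)\big)+\sigma^2\|z\|^2/2.
$$
Optimizing over $z$ and averaging yields $I_1\le2\sigma^2I(\zeta_j;O\mid\mathcal F_j)$.

Expand this mutual information by the chain rule, in the order listed in $O$. Each message $N_r^k$ contributes at most $\mathrm{Ent}(N_r^k)$.

Each position has the form $y_{r,s'}$ with $s'\in\{s,1\}$. The earlier observations and $\zeta_j$ are $\mathcal F_r^+$-measurable. So its contribution is at most the expected divergence from $\mathrm{law}(y_{r,s'}\mid\mathcal F_r^+)$ to any reference law determined by $\mathcal F_j$ and the earlier observations. We choose the reference
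$$
N\big(x_r,\ 2(1-s')\eta I+2s'\tilde H_r\big).
$$
The log ratio of the two variances in coordinate $i$ is at most $e_{r,i}\le0.02$ in absolute value. The formula for Gaussian divergences then bounds the divergence by $\|m_r\|_{H_r}^2+\sum_ie_{r,i}^2$. Using $e_{r,i}^2\le e_{r,i}$ and (9),
$$
I_1\le2\sigma^2\sum_{r=j}^t\Big(\mathrm{Ent}(N_r^k)+\mathbb E\|m_r\|_{H_r}^2+(t-j+1)\,\mathbb E\|\Delta_r\|_1\Big).
$$

**Bounding $I_2$.** Since $e_{t,i}\le1$,
$$
e_{t,i}^2\zeta_{j,i}^2\le2\sigma^2\ell\,e_{t,i}+(\zeta_{j,i}^2-2\sigma^2\ell)_+.
$$
By the sub-Gaussian tail bound, the last term has mean at most $4\sigma^2e^{-\ell}$. Hence
$$
I_2\le2\sigma^2\ell\sum_{r=j}^t\mathbb E\|\Delta_r\|_1+4\sigma^2de^{-\ell}.
$$

Together, these give $I_1+I_2\le C\sigma^2(t-j+1)\sum_{r=j}^tc_r$, where
$$
c_r=\mathrm{Ent}(N_r^k)+\mathbb E\|m_r\|_{H_r}^2+\ell\,\mathbb E\|\Delta_r\|_1+de^{-\ell}.
$$
Lemma 6.1 gives $\sum_rc_r\le C2^kA+\|m\|_*^2$. Take square roots in (10), multiply by $w_{t,j}$, sum over $j$ and $t$, and integrate over $s$. Cauchy–Schwarz and (7) give the claim. ∎
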